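\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{\bf Characterizations of mixed renewal sequences via conditional expectations of sample means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For exponential record values, the mean of a block of consecutive terms has a linear regression on the preceding term and a later, non-adjacent one. We find all nondecreasing random sequences with integrable spacings that satisfy one such identity at every position, when the spacings outside the two covariates are also given. A doubly infinite sequence does so if and only if its spacings are exchangeable. The one-sided solutions form a larger class, described by a formula of de Finetti type. Those that are time-homogeneous, stochastically monotone Markov chains again have exchangeable spacings.
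\end{abstract}

\vspace{0.3cm}\noindent {\it MSC Classification:} 62E10; 60G09; 60K05; 62G30.

\vspace{0.3cm}\noindent {\it Keywords:} characterizations, record values, exchangeability, renewal sequences, harnesses.

\section{Discussion of results}

Let $R_1<R_2<\ldots$ be the upper record values of independent observations with a continuous distribution function $F$, and put $H=-\ln(1-F)$. If
\be\label{exp}
F(x)=1-e^{-c(x-l)},\qquad (x\ge l),
\ee
for some $c>0$ and real $l$, then for all integers $n\ge2$ and $r\ge1$
\be\label{rec}
E\left[\frac{R_2+\ldots+R_n}{n-1}\,\Big|\,R_1=u,\ R_{n+r}=v\right]=u+\frac{n}{2N}(v-u),
\ee
where $N=n+r-1$. Under regularity assumptions on $F$, the converse was obtained by Bairamov et al.\ (2005) for $n=2$, $r=1$, and by Akhundov and Nevzorov for $r=1$ (see Yanev (2010)). Yanev (2010) treats $r=2$ and leaves larger $r$ open. Regressions of a single record value on non-adjacent covariates are studied in Yanev et al.\ (2008) and Yanev (2012).

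These results take the record model for granted, so that the only unknown is the function $H$. However, (\ref{rec}) holds for a reason that is not special to records: under (\ref{exp}) the spacings are exchangeable. We ask whether an arbitrary nondecreasing random sequence can satisfy the identity for any other reason. Our main result, Theorem 2, says that a doubly infinite sequence with integrable spacings cannot, provided $r\ge2$.

Throughout, the spacings $\xi_t$ are nonnegative and integrable random variables. They are indexed either by $t\ge1$ (the {\it one-sided} case) or by all integers (the {\it two-sided} case). Define $S_t$ by $S_0=0$ and $S_t-S_{t-1}=\xi_t$. For $s<t$, let $\G_{s,t}$ be the $\sigma$-field generated by $S_t-S_s$ and all $\xi_j$ with $j\le s$ or $j>t$. The counterpart of (\ref{rec}) is
\be\label{main}
E\left[\frac1{n-1}\sum_{j=1}^{n-1}(S_{s+j}-S_s)\,\Big|\,\G_{s,s+N}\right]=\frac n{2N}(S_{s+N}-S_s)
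\quad\mbox{for all } s.
\ee
For a one-sided Markov chain, such as the record values, this is a regression on the two covariates $S_s$ and $S_{s+N}$ alone. We assume (\ref{main}) for just one pair $(n,r)$. Call the pair {\it admissible} if $n\ge2$ and $r\ge2$, or if $(n,r)=(2,1)$.

For $(n,r)=(2,1)$, equation (\ref{main}) reads
\be\label{har}
E[\xi_t-\xi_{t+1}\,|\,\G_{t-1,t+1}]=0\quad\mbox{for all } t,
\ee
and says that $S$ is a harness in the sense of Hammersley (1967). Integrable random walks and L\'evy processes are harnesses, and a theorem of Williams ties square integrable harnesses with continuous paths to Brownian motion; see Williams (1973) and Mansuy and Yor (2005). On the other hand, the quadratic harnesses of Bryc et al.\ (2007) include many whose increments are not exchangeable. We are not aware of an earlier description of the nondecreasing harnesses.

We begin with all one-sided solutions of (\ref{main}). Denote
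\[
J(\theta)=E\left[\xi_1\xi_2(\xi_1-\xi_2)e^{-\theta(\xi_1+\xi_2)}\right],\qquad(\theta>0).
\]

\vspace{0.3cm}{\bf Theorem 1}\ {\it Let $(n,r)$ be admissible and let $\xi_1,\xi_2,\ldots$ be nonnegative and integrable.

(i) Equation (\ref{main}) holds if and only if there is a random continuous nonincreasing function $\Lambda:[0,\infty)\to[0,1]$ with $\Lambda(0)=1$, such that for every $k$
\be\label{rep}
E\,e^{-\theta_1\xi_1-\ldots-\theta_k\xi_k}=E[\Lambda(\theta_1)\cdots\Lambda(\theta_k)],
\qquad(\theta_1\ge\ldots\ge\theta_k\ge0).
\ee

(ii) Suppose (\ref{main}) holds. Then $J\ge0$, and the whole sequence of spacings is exchangeable if and only if $J\equiv0$. In particular, it is exchangeable as soon as $(\xi_1,\xi_2)$ and $(\xi_2,\xi_1)$ have the same distribution.}

\vspace{0.3cm}
Formula (\ref{rep}) is de Finetti's formula restricted to ordered arguments, with a function $\Lambda$ that need not be a Laplace transform. We shall see that $\Lambda$ is convex and that $J$ measures its corners. Formulas of similar shape for particular Markov processes appear in Bryc and Wang (2018) and Kuznetsov and Wang (2023).

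Reversing the order of the spacings changes the sign of $J$. This leads to the main result.

\vspace{0.5cm}{\bf Theorem 2}\ {\it Let $(n,r)$ be admissible and let $\xi_t$, $t\in\mathbb Z$, be nonnegative and integrable. Then (\ref{main}) holds if and only if the spacings are exchangeable, that is, $S$ is a mixture of renewal sequences.}

\vspace{0.3cm}
Neither stationarity, the Markov property, densities nor higher moments are assumed. One further regression singles out the exponential distribution. The next statement may be compared with the characterization of mixed Poisson processes by the order statistic property (Feigin (1979)), which prescribes entire conditional distributions.

\vspace{0.5cm}{\bf Corollary 1}\ {\it Under the assumptions of Theorem 2, equation (\ref{main}) and
\be\label{sq}
E\left[\frac{S_1^2+\ldots+S_{n-1}^2}{n-1}\,\Big|\,\G_{0,N}\right]=\frac{n(n+1)}{3N(N+1)}S_N^2
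\ee
hold together if and only if $(\xi_t)$ is distributed as $(\sigma e_t)$, where the $e_t$ are i.i.d.\ unit exponential and the random variable $\sigma\ge0$ is independent of them.}

\vspace{0.3cm}
Record values have a first term, so Theorem 2 does not apply to them. In the next theorem the infinite past is replaced by a property that they share with weak records, $k$-records and random walks. A transition kernel $\Pi$ is {\it stochastically monotone} if $\Pi f$ is nonincreasing for every bounded nonincreasing $f$.

\vspace{0.5cm}{\bf Theorem 3}\ {\it Let $(n,r)$ be admissible. Suppose $0=S_0\le S_1\le\ldots$ is an integrable, time-homogeneous Markov chain on a Borel subset of $[0,\infty)$, with a stochastically monotone kernel. Then (\ref{main}) holds if and only if the spacings are exchangeable.}

\vspace{0.3cm}
In particular, we obtain the converse of (\ref{rec}) in the cases left open by Yanev (2010), without smoothness or moment conditions.

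\vspace{0.5cm}{\bf Corollary 2}\ {\it Let $F$ be continuous, $n\ge2$ and $r\ge2$. Then (\ref{rec}) holds for almost all values of $(R_1,R_{n+r})$ if and only if $F$ is of the form (\ref{exp}).}

\vspace{0.3cm}
Three examples explain the assumptions.

(a) {\it Admissibility.} Let $r=1$ and $n\ge3$, and let $\omega\in(\pi/n,2\pi/n)$ be a critical point of $\sin n\omega/\sin\omega$. The non-random spacings $\xi_t=2+\cos2\omega t$ are not exchangeable, yet they satisfy (\ref{main}); see the remark after Lemma 1. Thus Theorem 2 holds exactly for the admissible pairs. For $n\ge3$, a non-adjacent second covariate gives a stronger condition than an adjacent one.

(b) {\it Nonnegativity.} Let $f$ be the density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\varphi$ vanishes outside $[-1,1]$. Take independent $\xi_t$ with density $f$, except that $\xi_0$ has density $f(x)(1+\cos3x)$ and characteristic function $\varphi_0$. Since $\varphi_0=\varphi$ on $(-2,2)$, we have $\varphi_0'\varphi=\varphi_0\varphi'$ everywhere. This gives (\ref{har}), and hence (\ref{main}), without exchangeability.

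(c) {\it One-sided sequences.} Let $\tau$ be integer-valued with $P(\tau>t)=1/(t+1)$ for $t=0,1,\ldots$, and put $S_t=(t+1)1\{\tau\le t\}$. Given $\tau\in\{t,t+1\}$, the event $\tau=t$ has probability $(t+2)/(2t+2)$, which yields (\ref{har}). Here $J(\theta)=e^{-3\theta}$. The chain $S_t$ has monotone but time-dependent transitions. The chain $S_t+\sqrt2\,t$ also satisfies (\ref{har}), and it is time-homogeneous because its state determines $t$. Hence neither homogeneity nor stochastic monotonicity can be dropped from Theorem 3.

\section{Proofs}

Put $\gamma=n(n-1)/(2N)$ and
\[
a(z)=\sum_{j=0}^Na_jz^j=\sum_{j=1}^{n-1}(1-z^j)-\gamma(1-z^N).
\]
Then (\ref{main}) can be written as
\be\label{lin}
E\Big[\sum_{j=0}^Na_jS_{s+j}\,\Big|\,\G_{s,s+N}\Big]=0.
\ee
The coefficients of $a(z)/(1-z)$ are $(n-1-j)_+-\gamma$, $0\le j<N$. They are nonincreasing and add up to zero, and the first is positive. Taking partial sums, we see that $a(z)=(1-z)^2b(z)$, where $b$ has degree $N-2$, its coefficients $b_j$ are nonnegative, and $b_0>0$.

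\vspace{0.3cm}{\bf Lemma 1}\ If $n\ge2$ and $r\ge2$, then $b$ has no zeros in $|z|\le1$.

\vspace{0.3cm}{\bf Proof.}\ Let $\varepsilon\ge0$ and $z=e^{2i\omega}$ with $0<\omega<\pi$. Set
\[
A=n+\varepsilon,\qquad B=A-2\gamma=\frac{nr}N+\varepsilon,\qquad D=\frac{\sin n\omega}{\sin\omega}.
\]
Then $e^{-iN\omega}(a(z)+\varepsilon)=Ae^{-iN\omega}-De^{-ir\omega}+2i\gamma\sin N\omega$. Hence $a(z)+\varepsilon=0$ is equivalent to
\be\label{trig}
A\cos N\omega=D\cos r\omega,\qquad B\sin N\omega=D\sin r\omega.
\ee
Suppose (\ref{trig}) holds. Then $D\ne0$. Substitute (\ref{trig}) into
\[
D\sin\omega=\sin N\omega\cos(r-1)\omega-\cos N\omega\sin(r-1)\omega
\]
and divide by $(D\sin\omega)/2$. As $\sin(2r-1)\omega/\sin\omega<2r-1$ for $r\ge2$, we get
\[
2=\frac1A+\frac1B+\left(\frac1B-\frac1A\right)\frac{\sin(2r-1)\omega}{\sin\omega}
<\frac2B+2(r-1)\left(\frac1B-\frac1A\right).
\]
The last expression equals $2$ at $\varepsilon=0$ and decreases in $\varepsilon$, since $1/B-1/A=2\gamma/(AB)$. This is a contradiction.

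Thus $z=1$ is the only zero of $a$ on the unit circle, and $a+\varepsilon$ has none there if $\varepsilon>0$. The number of zeros of $a+\varepsilon$ in $|z|<1$ is therefore the same for all $\varepsilon>0$, and it is zero for large $\varepsilon$. By Hurwitz's theorem $a$ has no zeros in $|z|<1$. Finally, $b(1)>0$. \hfill$\Box$

\vspace{0.3cm}
For $r=1$ and $\varepsilon=0$, the second equation in (\ref{trig}) is an identity and the first says that $dD/d\omega=0$. So $a(e^{2i\omega})=0$ in example (a), and (\ref{lin}) holds there.

\vspace{0.3cm}{\bf Lemma 2}\ For an admissible pair, (\ref{main}) is equivalent to (\ref{har}), in both the one-sided and the two-sided case.

\vspace{0.3cm}{\bf Proof.}\ We have $\G_{s,t}\subset\G_{j-1,j+1}$ for $s<j<t$. Hence (\ref{har}) implies
\be\label{aff}
E[S_j-S_s\,|\,\G_{s,t}]=\frac{j-s}{t-s}(S_t-S_s),\qquad(s\le j\le t),
\ee
and (\ref{main}) follows. For the converse we may assume $r\ge2$. After a shift of the indices, it suffices to prove (\ref{har}) for $t=1$.

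Call $f$ a {\it solution} on an interval of integers if $\sum_ja_jf(s+j)=0$ whenever $[s,s+N]$ lies in the interval. Write $\Delta f(t)=f(t+1)-f(t)$. Then $\Delta^2f$ satisfies the recurrence with characteristic polynomial $b$, so by Lemma 1 it decays geometrically as its argument decreases. Thus there are $C\ge1$ and $q\in(0,1)$, depending only on $(n,r)$, such that for $t\le u$ every solution on $[t,u+N-1]$ satisfies
\be\label{back}
|\Delta^2f(t)|\le Cq^{u-t}\|f\|_u,\qquad |f(t)|\le C(1+u-t)\|f\|_u,
\ee
where $\|f\|_u=\max_{u\le j<u+N}|f(j)|$. The second bound follows by summing the first twice.

By (\ref{lin}), $ES_t$ is a solution, so $\sum_jb_jE\xi_{t+j}$ does not depend on $t$. Its terms are nonnegative and $b_0>0$, whence $ES_T=O(T)$. Setting $M=T^{3/2}$, we have $P(S_T\le M)\to1$ as $T\to\infty$.

Let $Y$ be a function of $(\xi_j,\ j\le0)$ with $|Y|\le1$; in the one-sided case take $Y=1$. Put $Y_T=Y1\{S_T\le M\}$. Fix $\eta\ge0$ and let $k=\lfloor\eta\sqrt M/2\rfloor$, so that $k=O(T^{3/4})$. For $0\le i\le k$ define
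\[
G(t_0,\ldots,t_i)=E\Big[Y_T\prod_{j=0}^i\frac{S_{t_j}}M\Big],\qquad(0\le t_0\le\ldots\le t_i\le T).
\]
Then $|G|\le1$. By (\ref{lin}), $G$ is a solution in each $t_j$ on $[t_{j-1},t_{j+1}]$, where $t_{-1}=0$ and $t_{i+1}=T$. Indeed, if $[s,s+N]$ lies in this interval, the product of the other factors is bounded and $\G_{s,s+N}$-measurable.

For $t_1\ge2$, let $\Gamma(t_1,\ldots,t_i)$ be the second difference of $G$ in $t_0$ at $t_0=0$. If $t_1\ge T/2$, the first bound in (\ref{back}) gives $|\Gamma|\le C'q^{T/2}$, with $C'$ depending only on $(n,r)$. Now fix $K\ge2$ and let $2\le t_1\le\ldots\le t_i\le K$. For large $T$, the interval $[T/2,T]$ contains disjoint blocks $I_1<\ldots<I_k$ of $N$ consecutive integers each. Use the second bound in (\ref{back}) to move $t_i$ into $I_i$, then $t_{i-1}$ into $I_{i-1}$, and so on. Each move preserves the order of the arguments and costs a factor of at most $CT$. Therefore
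\[
|\Gamma(t_1,\ldots,t_i)|\le C'(CT)^kq^{T/2}.
\]
If $L$ is any convex combination of $S_2,\ldots,S_K$, expanding $L^i$ gives
\be\label{mom}
\left|E\left[Y_T(\xi_2-\xi_1)(L/M)^i\right]\right|\le C'M(CT)^kq^{T/2},\qquad(0\le i\le k).
\ee

Let $p_k(x)=\cos(2k\arcsin\sqrt x)$, which is the $k$th Chebyshev polynomial evaluated at $1-2x$. Its coefficients alternate in sign, and their absolute values add up to $p_k(-1)\le6^k$. Since $k\ln T=o(T)$, it follows from (\ref{mom}) that
\[
E[Y_T(\xi_2-\xi_1)p_k(L/M)]\to0,\qquad(T\to\infty).
\]
On the other hand, $|Y_Tp_k(L/M)|\le1$, and $Y_Tp_k(L/M)\to Y\cos(\eta\sqrt L)$ in probability. Hence
\[
E[Y(\xi_2-\xi_1)\cos(\eta\sqrt L)]=0,\qquad(\eta\ge0).
\]
A finite signed measure on $[0,\infty)$ is determined by its cosine transform. So $\xi_2-\xi_1$ is orthogonal to every variable $Y\exp(-\sum_{j=2}^Kc_jS_j)$ with $c_j\ge0$. These variables form a multiplicative class generating $\G_{0,2}$, and the monotone class theorem completes the proof. \hfill$\Box$

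\vspace{0.3cm}
The next two lemmas concern one-sided sequences. We say that property $(P_m)$ holds if, for $i=0,\ldots,m$,
\be\label{Pi}
E[(\xi_t\xi_{t+1})^i(\xi_t-\xi_{t+1})\,|\,\G_{t-1,t+1}]=0\quad\mbox{for all } t\ge1.
\ee
These conditional expectations exist because $\xi_t$ and $\xi_{t+1}$ are bounded by their sum, which is given. Note that $(P_0)$ is (\ref{har}). Every antisymmetric polynomial in $x,y$ of degree at most $2m+2$ has the form $(x-y)\sum_{i=0}^m(xy)^ig_i(x+y)$ with polynomials $g_i$. Hence $(P_m)$ implies
\be\label{swap}
E[\xi_t^i\xi_{t+1}^j-\xi_t^j\xi_{t+1}^i\,|\,\G_{t-1,t+1}]=0,\qquad(i+j\le2m+2).
\ee

\vspace{0.3cm}{\bf Lemma 3}\ Under $(P_0)$ there is a random function $\Lambda$ as in Theorem 1(i). If $(P_m)$ holds for some $m\ge0$, then almost surely $\Lambda$ has $2m$ continuous derivatives on $(0,\infty)$, and $(-1)^i\Lambda^{(i)}$ is nonnegative, nonincreasing and convex for $0\le i\le2m$.

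\vspace{0.3cm}{\bf Proof.}\ Assume $(P_m)$. For $\theta\in(0,\infty)^k$, let $\pi(j)$ be the rank of $\theta_j$ when the coordinates are arranged in decreasing order. For a multi-index $\alpha$ put
\[
\Phi_k^\alpha(\theta)=E\prod_{j=1}^k\xi_{\pi(j)}^{\alpha_j}e^{-\theta_j\xi_{\pi(j)}}\ge0.
\]
Suppose $\alpha_i+\alpha_j\le2m+2$ for all $i\ne j$. Then $\Phi_k^\alpha(\theta)$ does not depend on how ties are broken. Indeed, two rankings of $\theta$ differ by interchanges of consecutive ranks $t,t+1$ held by equal coordinates. In such an interchange the exponential factor involves $\xi_t$ and $\xi_{t+1}$ only through their sum, so (\ref{swap}) applies. It follows that $\Phi_k^\alpha$ is continuous. As a function of $\theta_j$, it has derivative $-\Phi_k^{\alpha'}$ except at finitely many points, where $\alpha'$ is $\alpha$ with its $j$th entry increased by one. In particular, $\Phi^\alpha_k$ is nonincreasing in each variable.

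The function $\Phi_k=\Phi_k^0$ is symmetric and extends continuously to $[0,\infty)^k$. Let $\nabla_j$ be the operator $f(\theta_j)\mapsto f(\theta_j)-f(\theta_j+\delta_j)$ in the $j$th variable, with arbitrary $\delta_j>0$. For $\alpha$ as above, $\nabla_1^{\alpha_1}\cdots\nabla_k^{\alpha_k}\Phi_k$ is an integral of translates of $\Phi_k^\alpha$, so it is nonnegative and nonincreasing in $\theta_1$. The latter allows one more difference in $\theta_1$, and we obtain
\be\label{diff}
\nabla_1^{d}\nabla_2^{\alpha_2}\cdots\nabla_k^{\alpha_k}\Phi_k\ge0,
\qquad(0\le d\le2m+2,\ \ \alpha_j\in\{0,1\}).
\ee

We have $\Phi_k(0)=1$. Thus (\ref{diff}) with $d\le1$ shows that $\Phi_k$ is the joint survival function of a probability distribution on $(0,\infty]^k$. These distributions are symmetric, and they are consistent because $\Phi_{k+1}(\theta,0)=\Phi_k(\theta)$. They define an exchangeable sequence $U_1,U_2,\ldots$ By de Finetti's theorem, the $U_j$ are conditionally i.i.d.\ with a random survival function $\Lambda$, which is measurable with respect to $\sigma(U_2,U_3,\ldots)$. Hence $\Lambda(0)=1$ and $\Phi_k(\theta)=E\prod_j\Lambda(\theta_j)$, which gives (\ref{rep}). On $(0,\infty)^2$ the pair $(U_1,U_2)$ has the density $\Phi_2^{(1,1)}$. So $P(U_1=U_2<\infty)=0$, and $\Lambda$ is almost surely continuous.

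Let $X=\nabla_1^d\Lambda(\theta_1)$ with $d\le2m+2$. By (\ref{diff}),
\[
E[X1\{(U_2,\ldots,U_k)\in I\}]\ge0
\]
for every product $I$ of intervals $(x,y]$ with $0\le x<y\le\infty$. By the monotone class theorem, $X$ has a nonnegative integral over every event in $\sigma(U_2,U_3,\ldots)$. Therefore $X\ge0$ almost surely, and by continuity this holds for all $\theta_1$ and $\delta_1$ at once. Letting $\delta_1\to0$, we find that $(-1)^d\Lambda^{(d)}\ge0$ on $(0,\infty)$ in the sense of distributions, for all $d\le2m+2$. This gives the stated properties, since a distribution with nonnegative second derivative is a convex function. \hfill$\Box$

\vspace{0.3cm}
Under $(P_m)$, put $\ell_i=(-1)^i\Lambda^{(i)}$ for $0\le i\le2m+1$, the last derivative being taken from the right. These functions are nonnegative, nonincreasing and right-continuous. As $\ell_0\le1$ and $\ell_{i+1}(\theta)\le2\ell_i(\theta/2)/\theta$, they have non-random bounds on each half-line $[x,\infty)$, $x>0$.

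\vspace{0.3cm}{\bf Lemma 4}\ Assume either that $(P_m)$ holds and $i\le2m+1$, or only that $\Lambda$ is as in Theorem 1(i), with $i=0$ and $\ell_0=\Lambda$.

(i) If $\ell_i$ is almost surely continuous, then (\ref{Pi}) holds for this $i$.

(ii) If $i=1$, then for $0<x<y$
\be\label{corner}
\int_x^yJ(u)\,du=E\sum_{x<u\le y}(\ell_1(u-)-\ell_1(u))^2.
\ee

\vspace{0.3cm}{\bf Proof.}\ Fix $1\le t<k$ and numbers
\[
\theta_1>\ldots>\theta_{t-1}>y>x>\theta_{t+2}>\ldots>\theta_k>0.
\]
Let $W=\prod e^{-\theta_j\xi_j}$ and $V=\prod\Lambda(\theta_j)$, both products being over $j\le k$, $j\ne t,t+1$. Differentiate (\ref{rep}) $i$ times in each of $\theta_t=u$ and $\theta_{t+1}=v$. The bounds above justify doing so under the expectation, and we obtain
\[
\Psi(u,v):=E\left[W(\xi_t\xi_{t+1})^ie^{-u\xi_t-v\xi_{t+1}}\right]=E[V\ell_i(u)\ell_i(v)]
\]
for $u>v$ in a neighbourhood of $[x,y]$. By right-continuity this also holds for $u=v$. The function $\Psi$ is smooth on $(0,\infty)^2$. Hence, uniformly in $u\in[x,y]$,
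\begin{align*}
E[V(\ell_i(u)-\ell_i(u+\delta))^2]&=\Psi(u,u)+\Psi(u+\delta,u+\delta)-2\Psi(u+\delta,u)\\
&=\delta\,(\partial_2\Psi-\partial_1\Psi)(u,u)+O(\delta^2)
\end{align*}
as $\delta\to0+$. If $\nu=-d\ell_i$, then
\[
\frac1\delta\int_x^y(\ell_i(u)-\ell_i(u+\delta))^2du=\iint w_\delta(s,s')\,\nu(ds)\nu(ds'),
\]
where $\delta w_\delta(s,s')$ is the length of $\{u\in[x,y]:s,s'\in(u,u+\delta]\}$. Here $0\le w_\delta\le1$ and $w_\delta\to1\{s=s'\in(x,y]\}$. Bounded convergence now yields
\begin{multline*}
\int_x^yE\left[W(\xi_t\xi_{t+1})^i(\xi_t-\xi_{t+1})e^{-u(\xi_t+\xi_{t+1})}\right]du\\
=E\Big[V\sum_{x<u\le y}(\ell_i(u-)-\ell_i(u))^2\Big].
\end{multline*}
For $i=t=1$ and $k=2$ this is (\ref{corner}).

If $\ell_i$ is continuous, the integrand on the left vanishes for an open set of values of $u$ and the $\theta_j$. Being analytic, it vanishes for all positive values. Since $k$ is arbitrary, the uniqueness theorem for Laplace transforms gives (\ref{Pi}). \hfill$\Box$

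\subsection{Proof of Theorem 1}

\underline{Part (i)}. By Lemma 2, (\ref{main}) is equivalent to $(P_0)$. By Lemma 3, $(P_0)$ implies (\ref{rep}). The converse is Lemma 4(i) with $i=0$.

\underline{Part (ii)}. The function $J$ is continuous, so (\ref{corner}) shows that $J\ge0$. Exchangeability clearly implies $J\equiv0$.

Suppose $J\equiv0$. By (\ref{corner}), $\ell_1$ is almost surely continuous, and Lemma 4(i) gives $(P_1)$. Further, if $(P_m)$ holds, then $\ell_0,\ldots,\ell_{2m}$ are continuous by Lemma 3, and Lemma 4(i) gives $(P_{2m})$. Starting from $m=1$, we obtain $(P_m)$ for every $m$. So (\ref{swap}) holds for all $i$ and $j$.

The conditional distribution of $(\xi_t,\xi_{t+1})$ given $\G_{t-1,t+1}$ has compact support and symmetric moments, and is therefore symmetric. Thus every transposition of two neighbouring spacings preserves the law of the sequence, and the spacings are exchangeable.

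\subsection{Proof of Theorem 2}

\underline{Sufficiency}. Assume (\ref{main}). Then (\ref{har}) holds by Lemma 2. This equation is preserved by shifts, by reversal of the order of the spacings, and by passing to a half-line of indices. Hence, for every $s$, Theorem 1 with $(n,r)=(2,1)$ applies to both of the sequences
\[
(\xi_{s+1},\xi_{s+2},\xi_{s+3},\ldots)\qquad\mbox{and}\qquad(\xi_{s+2},\xi_{s+1},\xi_s,\ldots).
\]
Their functions $J$ are nonnegative and add up to zero, so both vanish. By Theorem 1(ii), $(\xi_t,\ t>s)$ is exchangeable. As $s$ is arbitrary, so is the whole sequence.

\underline{Necessity}. Exchangeability implies (\ref{har}), and hence (\ref{main}).

\subsection{Proof of Theorem 3}

\underline{Sufficiency}. Assume (\ref{main}), and thus (\ref{har}). We may suppose $P(\xi_1=0)<1$, since otherwise the chain stays at $0$. We shall pass to a Doob transform under which large spacings are rare, prove exchangeability there, and return.

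By Theorem 1, $Z_t(\theta):=Ee^{-\theta S_t}=E\Lambda(\theta)^t$. Let $\phi(\theta)$ be the essential supremum of $\Lambda(\theta)$. Then
\[
Z_t\le\phi^t,\qquad Z_{t+1}/Z_t\to\phi,\qquad\phi\ge Z_1>P(\xi_1=0).
\]
The function $\ln\phi=\lim t^{-1}\ln Z_t$ is finite and convex. Fix $\theta>0$ at which it is differentiable, and put $\lambda=\phi(\theta)$ and $\mu=-\phi'(\theta)/\phi(\theta)$.

Let $E_x$ refer to the chain started at $x$. By stochastic monotonicity, the functions $\psi_T(x)=E_xe^{-\theta S_T}/Z_T(\theta)$ are nonincreasing. Also $\psi_T(0)=1$ and $\Pi\psi_T=\psi_{T+1}Z_{T+1}(\theta)/Z_T(\theta)$. By Helly's theorem, a subsequence of the Ces\`aro means of $\psi_T$ converges pointwise to a nonincreasing $\psi$. It satisfies
\[
0\le\psi\le1=\psi(0),\qquad\Pi\psi=\lambda\psi.
\]
Define a probability measure $Q$ on the space of paths by
\be\label{Q}
dQ=\lambda^{-t}\psi(S_t)\,dP\quad\mbox{on }\sigma(\xi_1,\ldots,\xi_t).
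\ee
The density is a bounded function of $S_t$ alone. Hence under $Q$ the spacings are integrable and satisfy (\ref{har}) and (\ref{aff}). Moreover, $Q(\xi_1=0)=P(\xi_1=0)/\lambda<1$, so $E_QS_t=tE_Q\xi_1\to\infty$. Since $\psi$ is nonincreasing and $\psi(S_t)>0$ holds $Q$-almost surely, $\psi$ is positive everywhere.

Next we estimate $\psi$. By (\ref{aff}) and the Markov property,
\[
-\frac{Z_T'(\theta)}{TZ_T(\theta)}=\frac{E[\xi_1e^{-\theta S_T}]}{Z_T(\theta)}
=\frac{Z_{T-1}(\theta)}{Z_T(\theta)}E[\xi_1\psi_{T-1}(S_1)].
\]
The left side tends to $\mu$ by convexity. Taking Ces\`aro means, we get $\mu=E_Q\xi_1>0$. The differentiability of $\ln\phi$ at $\theta$ and Chernoff's bound show that $S_t/t\to\mu$ in probability under the measures $e^{-\theta S_t}dP/Z_t(\theta)$. So, for $\varepsilon>0$ and large $t$,
\[
P(S_t\le(\mu+\varepsilon)t)\ge\tfrac12Z_t(\theta)e^{\theta(\mu-\varepsilon)t}
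=\lambda^te^{\theta(\mu-\varepsilon)t+o(t)}.
\]
We also have $\lambda^t=E\psi(S_t)\ge\psi(x)P(S_t\le x)$. Take $t=\lfloor x/(\mu+\varepsilon)\rfloor$ with $\varepsilon$ small. It follows that $\psi(x)\le C_\delta e^{-(\theta-\delta)x}$ for every $\delta>0$. If $\delta<\theta/2$, then
\[
E_Qe^{\theta\xi_t/2}\le C_\delta\lambda^{-t}Z_{t-1}(\theta-\delta)\le C_\delta\lambda^{-t}\phi(\theta-\delta)^{t-1}.
\]
As $\phi$ is continuous at $\theta$, this shows that $E_Qe^{\theta\xi_t/2}=e^{o(t)}$. Consequently, for every integer $w\ge1$ and every $\varepsilon>0$,
\be\label{growth}
E_Q\xi_t^w\le\varepsilon t\,E_Q\xi_t^{w-1}+o(1),\qquad(t\to\infty).
\ee

We claim that $E_Q[S_{t_1}\cdots S_{t_w}]$ is a polynomial on the set $0\le t_1\le\ldots\le t_w$. By (\ref{aff}), it is affine in each $t_i$ on this set. Suppose $t_w\le K$. For $i=w,w-1,\ldots,1$ in turn, express the dependence on $t_i$ by linear extrapolation from the values $K+2i$ and $K+2i+1$. This gives a polynomial, affine in each variable, which is valid for $t_w\le K$. The polynomials for different $K\ge2w$ agree on $\prod_i\{2i-1,2i\}$, so they coincide. The claim follows.

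Expanding the powers of $\xi_t=S_t-S_{t-1}$, we see that each mixed moment
\be\label{mixed}
E_Q[\xi_{t_1}^{w_1}\cdots\xi_{t_k}^{w_k}],\qquad(1\le t_1<\ldots<t_k),
\ee
is a polynomial in $t_1,\ldots,t_k$. If $E_Q\xi_t^{w-1}$ is constant in $t$, then the polynomial $E_Q\xi_t^w$ is $o(t)$ by (\ref{growth}), and so it is constant too. By induction this holds for all $w$. H\"older's inequality now shows that the polynomials (\ref{mixed}) are bounded, and hence constant.

The moments determine the distributions, since exponential moments are finite. Thus all increasing subsequences of $(\xi_t)$ have the same law under $Q$. By Ryll-Nardzewski's theorem, an infinite sequence with this property is exchangeable (Kallenberg (2005), Theorem 1.1). Finally, the density in (\ref{Q}) is positive and symmetric in $\xi_1,\ldots,\xi_t$, so the spacings are exchangeable under $P$ as well.

\underline{Necessity}. This follows as in Theorem 2.

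\subsection{Proof of Corollary 1}

\underline{Sufficiency}. By Theorem 2, the spacings are conditionally i.i.d.\ given a random distribution, which is $\G_{0,N}$-measurable. Let $e^{\kappa(\theta)}$ be its Laplace transform. We argue as in Lukacs (1955). Given this distribution, $S_j^2e^{-\theta S_N}$ has mean $e^{N\kappa}(j\kappa''+j^2\kappa'^2)$ for $j\le N$. Also $\sum_{j<n}j(j+1)=(n-1)n(n+1)/3$. Therefore (\ref{sq}) gives, almost surely for all $\theta>0$,
\[
0=\sum_{j=1}^{n-1}\left[j\kappa''+j^2\kappa'^2-\frac{j(j+1)}{N+1}(\kappa''+N\kappa'^2)\right]
=(\kappa''-\kappa'^2)\sum_{j=1}^{n-1}\frac{j(N-j)}{N+1}.
\]
Thus $(e^{-\kappa})''=0$, and $e^{\kappa(\theta)}=1/(1+\sigma\theta)$ for some random $\sigma\ge0$.

\underline{Necessity}. The sequence $(\sigma e_t)$ is exchangeable, so (\ref{main}) holds. Given $\G_{0,N}$, on the event $S_N>0$ the ratio $S_j/S_N$ has the beta distribution with parameters $j$ and $N-j$. Its second moment is $j(j+1)/(N(N+1))$, which yields (\ref{sq}).

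\subsection{Proof of Corollary 2}

\underline{Sufficiency}. The variables $H(R_j)$ are the points of a unit Poisson process (see Nevzorov (2001)). Hence, for any $j$, given $R_j=u$ and $R_{j+N}=v$, the intermediate records are the order statistics of $N-1$ independent draws from $dH$ normalized on $(u,v)$. Let $\Sigma$ be the support of $dH$ in $\{F<1\}$. By continuity, (\ref{rec}) holds for all $u,v\in\Sigma$ with $H(u)<H(v)$, and at every position $j$.

We first check integrability. Rescale $(u,v)$ to $(0,1)$. The sample mean then has expectation $\beta=n/(2N)\le1/2$. So it is at most $3/4$ with probability at least $1/3$, and at least $\beta/2$ with probability at least $\beta/2$. On each of these events, one of the $N-1$ draws satisfies the same inequality. Therefore each of the intervals
\[
[u,\ u+3(v-u)/4]\qquad\mbox{and}\qquad[u+\beta(v-u)/2,\ v]
\]
carries at least the fraction $\beta/(2N)$ of the mass $H(v)-H(u)$.

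The bound for the first interval excludes gaps in $\Sigma$: take $u$ at the left end of a gap and $v$ just beyond its right end. So $\Sigma$ is an interval. If it is unbounded above, the bound for the second interval gives
\[
H(u+\beta x/2)-H(u)\le\Big(1-\frac\beta{2N}\Big)(H(u+x)-H(u)),\qquad(x>0),
\]
and $H$ grows at least like a positive power. Whether or not $\Sigma$ is bounded above, $S_t=R_{t+1}-u$ is therefore integrable given $R_1=u\in\Sigma$.

This chain is time-homogeneous and satisfies (\ref{main}). It is stochastically monotone, because
\[
P(R_{j+1}>y\,|\,R_j=x)=\min\{1,e^{H(x)-H(y)}\}.
\]
By Theorem 3, $R_2-R_1$ and $R_3-R_2$ are exchangeable given $R_1=u$. So $dH$ restricted to $(u,v)$ is symmetric about the midpoint for $dH$-almost all $v>u$. By continuity,
\[
H\Big(\frac{u+v}2\Big)=\frac{H(u)+H(v)}2,\qquad(u,v\in\Sigma).
\]
Thus $H$ is affine on $\Sigma$. Since it increases from $0$ to $\infty$ there, (\ref{exp}) follows.

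\underline{Necessity}. Under (\ref{exp}) the record spacings are i.i.d.\ and independent of $R_1$, so (\ref{aff}) gives (\ref{rec}).

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}

\item Bairamov, I., Ahsanullah, M. and Pakes, A.G. (2005). A characterization of continuous distributions via regression on pairs of record values. {\it Aust. N. Z. J. Stat.} 47, 543--547.

\item Bryc, W., Matysiak, W. and Weso{\l}owski, J. (2007). Quadratic harnesses, $q$-commutations, and orthogonal martingale polynomials. {\it Trans. Amer. Math. Soc.} 359, 5449--5483.

\item Bryc, W. and Wang, Y. (2018). Dual representations of Laplace transforms of Brownian excursion and generalized meanders. {\it Statist. Probab. Lett.} 140, 77--83.

\item Feigin, P.D. (1979). On the characterization of point processes with the order statistic property. {\it J. Appl. Probab.} 16, 297--304.

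\item Hammersley, J.M. (1967). Harnesses. {\it Proc. Fifth Berkeley Sympos. Math. Statist. Probab.}, Vol. III, 89--117.

\item Kallenberg, O. (2005). {\it Probabilistic Symmetries and Invariance Principles}. Springer, New York.

\item Kuznetsov, A. and Wang, Y. (2023). On the dual representations of Laplace transforms of Markov processes. arXiv:2309.08024.

\item Lukacs, E. (1955). A characterization of the gamma distribution. {\it Ann. Math. Statist.} 26, 319--324.

\item Mansuy, R. and Yor, M. (2005). Harnesses, L\'evy bridges and Monsieur Jourdain. {\it Stochastic Process. Appl.} 115, 329--338.

\item Nevzorov, V.B. (2001). {\it Records: Mathematical Theory}. AMS, Providence.

\item Williams, D. (1973). Some basic theorems on harnesses. In {\it Stochastic Analysis}, 349--363. Wiley, London.

\item Yanev, G.P. (2010). Characterizations of exponential distribution via conditional expectations of record values. arXiv:1010.3668.

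\item Yanev, G.P. (2012). Characterization of exponential distribution via regression of one record value on two non-adjacent record values. {\it Metrika} 75, 743--760.

\item Yanev, G.P., Ahsanullah, M. and Beg, M.I. (2008). Characterizations of probability distributions via bivariate regression of record values. {\it Metrika} 68, 51--64.

\end{list}

\end{document}
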